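# Every $G_\delta$ set of constant delays is the global stability set of an almost sub-homogeneous positive monotone system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded delays are known not to affect the global asymptotic stability of a positive monotone system whose undelayed and delayed vector fields are sub-homogeneous of the same degree. We determine what can happen when the undelayed field is linear and the delayed field has degree $1+\varepsilon$. For any $C^1$ positive monotone system with an equilibrium at the origin, the common constant delays that give global stability form a $G_\delta$ set. We show that every $G_\delta$ subset of $[0,\infty)$ occurs, already for smooth planar systems with arbitrarily small $\varepsilon$. We also construct a three-dimensional system of this type that is globally stable for all heterogeneous constant or periodic delays and all bounded common time-varying delays, but is destabilized by arbitrarily small heterogeneous time-varying delays. Dimension three is minimal: in the plane, two constant choices of delays decide global stability for all time-varying delays whose self-delays lie in given intervals.

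## I. Introduction

Concentrations, populations and transmit powers cannot be negative, and their interactions are often mutually reinforcing. Such processes lead to *positive monotone systems* [1]. The interactions usually involve delays that are poorly known, so it is useful to decide stability without knowing them.

For positive linear systems this is possible: bounded delays neither create nor destroy asymptotic stability [2], [3]. For constant delays, this property was extended to homogeneous systems in [4], [5] and to sub-homogeneous systems in [6]. The work closest to this paper is that of Feyzmahdavian, Charalambous and Johansson [7]. By comparison with a constant-delay system, they proved that global stability is insensitive to bounded *heterogeneous time-varying* delays, provided that the undelayed field $f$ and the delayed field $g$ are sub-homogeneous of the same degree. They left open the extension beyond sub-homogeneity.

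It has since been shown that *local* asymptotic stability survives delays without any such assumption [8], [9]. Global stability survives if the delay-free system has a convergent trajectory whose components all diverge in backward time [8], or if $f+g$ is sub-homogeneous [9]. These global conditions are sufficient only, and they leave two questions. How can global stability depend on the delay once sub-homogeneity is lost? And can time-varying delays still be reduced to constant ones? Linearization answers neither, since only the behavior far from the equilibrium is at stake.

This paper answers both questions for systems with an equilibrium at the origin. The sets of common constant delays on which such a system can be globally stable are exactly the $G_\delta$ sets. Stability for all heterogeneous constant delays implies stability for all bounded time-varying delays in dimensions one and two, but not in dimension three. In all our constructions, $f$ is linear and $g$ is smooth and sub-homogeneous of degree $1+\varepsilon$, with $\varepsilon>0$ arbitrarily small. At $\varepsilon=0$, the theorem of [7] applies.

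Section II fixes the notation and Section III formulates the problem. Section IV states the results and Section V concludes. The proofs are in the Appendix.

## II. Notation and Preliminaries

### A. Notation

We write $\mathbb R_+=[0,\infty)$ and $a^+=\max\{a,0\}$. Vector inequalities and maxima are componentwise, and $x<y$ means $x_i<y_i$ for every $i$. A subset of $\mathbb R_+$ is a $G_\delta$ *set* if it is a countable intersection of relatively open sets. We fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $0\le\sigma'\le2$.

### B. Preliminaries

**Definition 1.** A $C^1$ vector field $f$ on $\mathbb R^n_+$ is *cooperative* if $\partial f_i/\partial x_j\ge0$ for $i\ne j$. A vector field $g$ is *order-preserving* if $0\le x\le y$ implies $g(x)\le g(y)$.

For cooperative $f$, we have $f_i(x)\le f_i(y)$ whenever $0\le x\le y$ and $x_i=y_i$.

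**Definition 2.** A vector field $g$ is *sub-homogeneous of degree* $\alpha>0$ if $g(\lambda x)\le\lambda^\alpha g(x)$ for all $x\in\mathbb R^n_+$ and $\lambda\ge1$.

Differentiating $\lambda^{-\alpha}g_i(\lambda x)$ shows that this property follows from
$$x\cdot\nabla g_i(x)\le\alpha g_i(x),\qquad x\in\mathbb R_+^n,\quad i=1,\dots,n.\tag{1}$$

## III. Problem Statement

As in [7], we consider the system
$$\dot x_i(t)=f_i(x(t))+g_i\bigl(x_1(t-\tau_1^i(t)),\dots,x_n(t-\tau_n^i(t))\bigr),\qquad t\ge0.\tag{2}$$
The delays are always continuous and take values in $[0,\tau_{\max}]$ for some finite $\tau_{\max}$. Initial conditions are continuous and non-negative. The delay is called *common* if all the $\tau^i_j$ coincide.

**Assumption 1.** The fields $f$ and $g$ are $C^1$ on a neighborhood of $\mathbb R^n_+$. On $\mathbb R^n_+$, $f$ is cooperative and $g$ is order-preserving. Moreover, $f(0)=g(0)=0$.

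Solutions then remain non-negative [7, Proposition 3]. We put $F=f+g$. System (2) is *globally asymptotically stable* (GAS) if the origin is Lyapunov stable and every solution exists for all $t\ge0$ and tends to the origin.

A *subsolution* on $[t_0,t_1)$ is a non-negative continuous function on $[t_0-\tau_{\max},t_1)$ that is locally Lipschitz on $[t_0,t_1)$ and satisfies (2) there with "$\le$" almost everywhere. *Supersolutions* are defined with "$\ge$". The next two propositions collect known facts [1], [7], [10]. Short proofs are given in Appendix B.

**Proposition 1.** Under Assumption 1, a subsolution that lies below a supersolution on $[t_0-\tau_{\max},t_0]$ stays below it on $[t_0,t_1)$. The same holds for scalar equations $\dot z=-z+b(t)z(t-\tau(t))$ with continuous $b\ge0$.

In particular, if $F(v)\le0$, then a solution that lies below $v$ on a time interval of length $\tau_{\max}$ stays below $v$.

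**Proposition 2.** Let Assumption 1 hold. If (2) is GAS for some choice of delays, then
$$F(w)\not\ge0\qquad\text{for all }w\in\mathbb R^n_+\setminus\{0\}.\tag{3}$$
If (3) holds, then there are arbitrarily small $v>0$ with $F(v)<0$. Moreover, for each choice of delays, (2) is then GAS if and only if all its solutions are bounded.

Define the *stability set*
$$\mathcal S(f,g)=\{\tau\ge0:\ (2)\text{ is GAS when }\tau^i_j\equiv\tau\text{ for all }i,j\}.$$
By [7, Theorem 2], if $f$ and $g$ are sub-homogeneous of the same degree, then (2) is GAS either for all delays or for none. Since $g\ge0$, this covers linear $f$ together with $g$ of any degree at most one. The same alternative holds when $n=1$, because (3) then gives $F(v)<0$ for every $v>0$.

Our objective is to find all possible stability sets, and to determine when constant delays decide stability under time-varying delays.

## IV. Main Results

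### A. Common Constant Delays

The first theorem shows that an arbitrarily small excess in the degree of $g$ produces every stability set that Assumption 1 permits.

**Theorem 1.** Let $0<\varepsilon\le1$ and $S\subseteq\mathbb R_+$. The following statements are equivalent.

(a) $S$ is a $G_\delta$ set.

(b) $S=\mathcal S(f,g)$ for some $f$ and $g$ satisfying Assumption 1, in some dimension.

(c) $S$ is the stability set of a planar system
$$\begin{aligned}\dot x_1(t)&=-x_1(t)+g_1\bigl(x_1(t-\tau),x_2(t-\tau)\bigr),\\ \dot x_2(t)&=-3x_2(t)+2x_2(t-\tau),\end{aligned}\tag{4}$$
where $g=(g_1,2x_2)$ is $C^\infty$, order-preserving and sub-homogeneous of degree $1+\varepsilon$, and $g_1(x)=x_1/2$ for $x_1\le1$.

*Proof.* See Appendix C.

In the construction, $x_1$ grows through a sequence of stages, and each stage closes when the decaying variable $x_2$ falls below a threshold. The delay slows both variables. With a suitable gain, the ratio of the decay rate to the growth rate has its unique maximum at any prescribed delay. Each stage can therefore stop $x_1$ for the delays in one small interval, while letting it pass for delays away from that interval.

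**Example 1.** Taking $S=\{0\}$ gives a system that is GAS without delay and has unbounded solutions for every positive constant delay. Taking $S=(0,\infty)$ gives a system with unbounded solutions that every positive constant delay makes GAS. Thus both implications of [7, Theorem 2] fail at degree $1+\varepsilon$.

**Example 2.** There is a system (4) that is GAS exactly when $\tau$ is irrational. No system satisfying Assumption 1 is GAS exactly when $\tau$ is rational, since the rationals are not a $G_\delta$ set, by Baire's theorem.

**Remark 1.** That a decaying input can drive a stable system to infinity is known from Sontag and Krichman [11] and Teel and Hespanha [12]. A monotone cascade that satisfies (3) without being GAS appears in [10, Example 3.11] and [7, Example 3]. System (4) builds on this cascade mechanism. The new ingredient is the use of stages that single out prescribed delays.

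### B. Time-Varying Delays in the Plane

Although planar systems can depend irregularly on a constant delay, varying the delays in time cannot do more harm than the worst heterogeneous constant choice.

**Theorem 2.** Let $n=2$, let Assumption 1 hold, and let $0\le a_i\le b_i<\infty$ for $i=1,2$. The following statements are equivalent.

(a) System (2) is GAS for all bounded heterogeneous time-varying delays with $a_i\le\tau^i_i(t)\le b_i$, $i=1,2$.

(b) System (2) with $\tau^1_2=\tau^2_1=0$ is GAS for the two constant choices $(\tau^1_1,\tau^2_2)=(a_1,b_2)$ and $(\tau^1_1,\tau^2_2)=(b_1,a_2)$.

*Proof.* See Appendix D.

Taking $a_i=b_i=0$ gives an insensitivity result that needs no sub-homogeneity.

**Corollary 1.** A planar system satisfying Assumption 1, with $\tau^1_1=\tau^2_2=0$, is GAS for all bounded delays $\tau^1_2(t)$ and $\tau^2_1(t)$ if and only if it is GAS without delay.

**Remark 2.** Non-homogeneous planar systems were treated in [5] under an additional assumption on the vector field. Example 1 shows that some such assumption is needed when self-delays are present. Corollary 1 shows that none is needed otherwise. It covers, for instance, the example in [8, Section VI-C], which required a separate argument there.

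### C. Time-Varying Delays in Dimension Three

The next system can be destabilized only by delays that are both heterogeneous and time-varying.

**Theorem 3.** Let $0<\varepsilon\le1$, $n=3$ and $f(x)=-x$. There is a $C^\infty$ order-preserving field $g$, sub-homogeneous of degree $1+\varepsilon$ and satisfying $0\le g(x)\le2x$ on $\mathbb R^3_+$, for which the following hold.

(a) System (2) is GAS for all bounded delays such that $\tau^2_2$ is periodic. This includes all heterogeneous constant delays.

(b) System (2) is GAS for all bounded delays such that $\tau^2_2(t)\le\tau^1_1(t)$ for all $t$. This includes all bounded common time-varying delays.

(c) For every $\delta>0$, system (2) has an unbounded solution when
$$\tau^2_2(t)=\delta\,\frac{1-\cos\ln(t+3)}{\sqrt{\ln(t+3)}}\tag{5}$$
and all other delays are zero.

*Proof.* See Appendix E, where $g$ is given explicitly.

The delay (5) and its derivative are uniformly $O(\delta)$, and both tend to zero as $t\to\infty$. By Theorem 2 and the discussion of $n=1$ in Section III, no system of lower dimension satisfying Assumption 1 is GAS for all heterogeneous constant delays while failing to be GAS for some bounded time-varying delays.

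**Remark 3.** For non-monotone linear systems, a varying delay can destabilize a system that is stable at each frozen value of the delay [13]. By [7], this cannot happen in the sub-homogeneous monotone class. Theorem 3 shows that it does happen at degree $1+\varepsilon$. This is consistent with [8], [9], because the origin remains locally asymptotically stable in all our examples.

## V. Conclusions and Future Directions

For a linear undelayed field, degree one is the exact limit of the insensitivity theorem of [7]. At every larger degree of the delayed field, all $G_\delta$ sets occur as stability sets. Without sub-homogeneity, the reduction from time-varying to heterogeneous constant delays remains valid in the plane and fails in dimension three.

Our examples are smooth but not analytic, and their Jacobians are reducible. We do not know which stability sets occur for polynomial systems, or for systems whose Jacobians are irreducible everywhere.

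## Appendix

### A. Two Technical Lemmas

For $\theta,\tau\ge0$, let $\mu(\tau)\in(0,1]$ and $\rho_\theta(\tau)>0$ be the unique positive roots of
$$3-\mu=2e^{\mu\tau},\qquad 1+\rho=2e^{2\theta}e^{-\rho\tau}.\tag{6}$$
Thus $e^{-\mu t}$ solves the second equation of (4), and $e^{\rho_\theta t}$ solves
$$\dot z(t)=-z(t)+2e^{2\theta}z(t-\tau).\tag{7}$$
Put $c_\theta(\tau)=\mu(\tau)/\rho_\theta(\tau)$.

**Lemma 1.** For every $G_\delta$ set $S\subseteq\mathbb R_+$, there are sequences $\theta_k\ge0$ and $\kappa_k,\eta_k>0$, $k\ge1$, such that:

1. if $\tau\in S$, then $c_{\theta_k}(\tau)>\kappa_k+\eta_k$ for infinitely many $k$;
2. if $\tau\notin S$, then $c_{\theta_k}(\tau)\le\kappa_k-\eta_k$ for all large $k$.

*Proof.* Implicit differentiation of (6) with respect to $\tau$ gives
$$\frac{\mu'}{\mu}=-\frac{3-\mu}{1+\tau(3-\mu)},\qquad \frac{\rho_\theta'}{\rho_\theta}=-\frac{1+\rho_\theta}{1+\tau(1+\rho_\theta)}.$$
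Hence $\mu$ and $\rho_\theta$ are strictly decreasing. Since $z/(1+\tau z)$ is strictly increasing in $z>0$, the derivative $c_\theta'$ has the sign of $\rho_\theta+\mu-2$. By (6), $\rho_\theta(\theta)=2-\mu(\theta)$. Therefore $c_\theta$ is strictly increasing on $[0,\theta]$ and strictly decreasing on $[\theta,\infty)$.

Write $S=\bigcap_mO_m$, where $O_1\supseteq O_2\supseteq\cdots$ are non-empty and relatively open. For $S=\emptyset$, take $O_m=(m,\infty)$. On $O_m$ define
$$r_m(\tau)=\tau+1/\operatorname{dist}(\tau,\mathbb R_+\setminus O_m),$$
omitting the second term if $O_m=\mathbb R_+$. For integers $j\ge0$, let
$$K_{mj}=\{\tau\in O_m:j\le r_m(\tau)\le j+1\},\qquad U_{mj}=\{\tau\in O_m:j-1<r_m(\tau)<j+2\}.$$
For fixed $m$, the sets $K_{mj}$ are compact and cover $O_m$. The sets $U_{mj}$ are bounded and relatively open, and each point lies in at most three of them.

For each $\theta\in K_{mj}$, the shape of $c_\theta$ allows us to choose $\kappa,\eta>0$ with
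$$\sup_{\tau\notin U_{mj}}c_\theta(\tau)\le\kappa-\eta,\qquad c_\theta(\theta)>\kappa+\eta.$$
Finitely many of the open sets $\{c_\theta>\kappa+\eta\}$ cover $K_{mj}$. List the corresponding triples $(\theta,\kappa,\eta)$, over all $(m,j)$ and with repetitions, in one sequence.

A point of $S$ is covered at least once for each $m$, which proves 1. A point outside $S$ lies in finitely many $O_m$, hence in finitely many $U_{mj}$, which proves 2. ∎

For $t\ge10$, define
$$\Gamma(t)=\sin\ln t-\ln\ln t,\qquad \gamma(t)=\Gamma'(t)=\frac1t\Bigl(\cos\ln t-\frac1{\ln t}\Bigr).$$
Then $\Gamma(t)\to-\infty$, and
$$|\gamma(t)|\le2/t,\qquad|\gamma'(t)|\le3/t^2.\tag{8}$$
The next lemma is in the spirit of asymptotic integration for delay equations [14].

**Lemma 2.** Let $\nu$ be continuous with $\nu(t)=\gamma(t)+O(t^{-2})$ as $t\to\infty$. Let $\tau(\cdot)$ be a bounded continuous delay, and consider
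$$\dot z(t)=-z(t)+e^{\nu(t)}z(t-\tau(t)).\tag{9}$$

1. If $\tau$ is integrable on $\mathbb R_+$ or periodic, every non-negative solution tends to $0$.
2. If $\tau$ is the function in (5), every solution with a strictly positive initial condition tends to $\infty$.

*Proof.* Write $\mathcal L\zeta(t)=\dot\zeta(t)+\zeta(t)-\zeta(t-\tau(t))$. If $\dot\zeta=O(1/t)$ and $z=e^\zeta$, expanding the exponential gives
$$\frac{\dot z(t)+z(t)-e^{\nu(t)}z(t-\tau(t))}{z(t)}=\mathcal L\zeta(t)-\gamma(t)+O(t^{-2}).$$
Also, $\mathcal L(-t^{-1/2})\ge\frac12t^{-3/2}$. By Proposition 1 and linearity, we obtain two tests for functions $\zeta$ with $\dot\zeta=O(1/t)$.

- If $\mathcal L\zeta\ge\gamma-O(t^{-2})$, then $\exp(\zeta-t^{-1/2})$ is eventually a supersolution. Every non-negative solution is then $O(e^\zeta)$.
- If $\mathcal L\zeta\le\gamma+O(t^{-2})$, then $\exp(\zeta+t^{-1/2})$ is eventually a subsolution. Every positive solution then eventually exceeds a positive multiple of $e^\zeta$.

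**Part 1)** By (8), $\mathcal L\Gamma=(1+\tau)\gamma+O(t^{-2})$. If $\tau$ is integrable, take
$$\zeta(t)=\Gamma(t)+2\int_{10}^t\frac{\tau(r)}r\,dr.$$
The integral contributes at least $2\tau(t)/t\ge|\tau(t)\gamma(t)|$ to $\mathcal L\zeta$. The first test applies, and $\zeta\to-\infty$.

Now let $\tau$ have period $P>0$. Let $C_P$ and $C^1_P$ denote the spaces of continuous and of $C^1$ functions with period $P$. The linear map
$$(m,\psi)\mapsto\bigl(m(1+\tau)+\mathcal L\psi,\ \psi(0)\bigr)$$
from $\mathbb R\times C^1_P$ to $C_P\times\mathbb R$ is a compact perturbation of the isomorphism $(m,\psi)\mapsto(\dot\psi+\psi,m)$.

This map is injective. Indeed, $\mathcal L\psi\ge0$ at a maximum of $\psi$ and $\mathcal L\psi\le0$ at a minimum, so an element of the kernel has $m=0$. Then $q=\max\psi-\psi$ satisfies $\dot q+q=q(t-\tau(t))\ge0$. Thus $e^tq(t)$ is non-negative and non-decreasing, and it vanishes at arbitrarily large times. Hence $q=0$, and $\psi(0)=0$ gives $\psi=0$.

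By the Fredholm alternative, some pair satisfies $m(1+\tau)+\mathcal L\psi=1$. Evaluating at a minimum of $\psi$ shows that $m>0$. For $\zeta=m\Gamma+\gamma\psi$, we have $\dot\zeta=O(1/t)$ and
$$\mathcal L\zeta=\gamma\,[m(1+\tau)+\mathcal L\psi]+O(t^{-2})=\gamma+O(t^{-2}).$$
The first test applies, and again $\zeta\to-\infty$.

**Part 2)** The solution stays positive because $\dot z\ge-z$. Let $\dot\zeta(t)=\gamma(t+3)/(1+\tau(t))$. Since $\dot\tau=O(1/t)$, we have $\ddot\zeta=O(t^{-2})$, and so
$$\mathcal L\zeta=(1+\tau)\dot\zeta+O(t^{-2})=\gamma+O(t^{-2}).$$
In the variable $r=\ln(t+3)$,
$$\frac{d\zeta}{dr}=\frac{\cos r-1/r}{1+\tau}=\cos r+\delta\,\frac{\cos^2r-\cos r}{\sqrt r}+O(1/r).$$
Hence $\zeta=\delta\sqrt r+O(\ln r)\to\infty$, and the second test completes the proof. ∎

### B. Proofs of Propositions 1 and 2

Let $y$ be the subsolution and $z$ the supersolution in Proposition 1, and put $E(t)=\max_i\max_{r\le t}(y_i(r)-z_i(r))^+$. When $y_i(t)>z_i(t)$, cooperativity gives $f_i(y(t))\le f_i(\max\{y(t),z(t)\})$. The analogous bound holds for $g_i$ at the delayed arguments. On a compact time interval, Lipschitz continuity therefore gives $\frac d{dt}(y_i-z_i)^+\le LE(t)$ almost everywhere, for some $L$. Gronwall's inequality yields $E=0$. The scalar linear case is identical.

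We turn to Proposition 2. If $F(w)\ge0$ for some non-zero $w\ge0$, then the constant $w$ is a subsolution, so the system is not GAS.

Assume (3). On a simplex $\{x\ge0:\sum_ix_i=r\}$ with $r>0$, the open sets $\Omega_i=\{F_i<0\}$ form a cover. Since $x_i=0$ implies $F_i(x)\ge0$, we have $\Omega_i\subseteq\{x_i>0\}$. By the Knaster–Kuratowski–Mazurkiewicz lemma for open covers, sets with these two properties have a common point $v$. Then $v>0$ and $F(v)<0$. As $r$ is arbitrary, Proposition 1 gives Lyapunov stability.

Let $x$ be a bounded solution, and put $w_i=\limsup_{t\to\infty}x_i(t)$. For each $i$, there are times $t_k\to\infty$ with $x_i(t_k)\to w_i$ and $\dot x_i(t_k)\to0$. Along a subsequence, $x(t_k)$ tends to some $p\le w$ with $p_i=w_i$, and the argument of $g_i$ tends to some $q\le w$. Thus $0=f_i(p)+g_i(q)\le F_i(w)$. By (3), $w=0$. ∎

### C. Proof of Theorem 1

The implication (c) ⇒ (b) is immediate.

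**(b) ⇒ (a):** We may assume $S\neq\emptyset$. Then (3) holds, and we fix $v>0$ with $F(v)<0$. Let $O_m$ be the set of $\tau$ for which the solution with constant initial condition $(m,\dots,m)$ exists and is $<v$ on some compact time interval of length greater than $\tau$. By continuous dependence on parameters [15, Chapter 2, Theorem 2.2], $O_m$ is open.

Clearly $S\subseteq\bigcap_mO_m$. If $\tau$ lies in every $O_m$, then all solutions are bounded by Proposition 1, so $\tau\in S$ by Proposition 2.

**(a) ⇒ (c):** The proof has four steps. We construct $g_1$, estimate the growth of a scalar comparison solution, and then treat $\tau\notin S$ and $\tau\in S$.

**Step i)** Take the sequences of Lemma 1. Set $\ell_0=q_0=s_0=0$, and for $k\ge1$ define
$$\ell_k=\ln4+2\theta_k,\qquad W_k=\frac{4(\ell_{k-1}+\ell_k)}\varepsilon.$$
Then define recursively
$$L_k=2e^{2\theta_k}+\frac1{\eta_k}\Bigl(s_{k-1}+W_k+2k+\frac{W_{k+1}}{\rho_0(k)}\Bigr),\qquad s_k=s_{k-1}+\kappa_kL_k,\tag{10}$$
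and put $p_k=q_{k-1}+W_k$ and $q_k=p_k+L_k$. The function
$$\beta_k(u)=\sigma\Bigl(\frac{u-q_{k-1}}{W_k}\Bigr)-\sigma\Bigl(\frac{u-q_k}{W_{k+1}}\Bigr)$$
is non-negative, equals $1$ on $[p_k,q_k]$, and vanishes outside $(q_{k-1},p_{k+1})$. Moreover, $\sum_k\beta_k(u)\le1$, with equality for $u\ge p_1$. Define
$$H(u,s)=\sum_{k\ge1}\ell_k\beta_k(u)\Bigl[1-\sigma\Bigl(\frac{s-s_k}{W_k}\Bigr)\Bigr],\qquad g_1(x)=\frac{x_1}2\,e^{H(\ln x_1,\,-\ln x_2)}\quad(x>0).$$

We have $g_1=x_1/2$ for $x_1\le1$. The same is true for all sufficiently small $x_2$, uniformly for bounded $x_1$, because only finitely many terms of $H$ then contribute. Setting $g_1=x_1/2$ outside the open quadrant therefore gives a $C^\infty$ function.

The choice of $W_k$ ensures that $|H_u|\le\varepsilon/2$ and $0\le-H_s\le\varepsilon/2$. Since
$$x_1\frac{\partial g_1}{\partial x_1}=(1+H_u)g_1,\qquad x_2\frac{\partial g_1}{\partial x_2}=-H_sg_1,$$
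the field $g$ is order-preserving and satisfies (1) with $\alpha=1+\varepsilon$. Finally, $F_2(w)=-w_2$ and $F_1(w_1,0)=-w_1/2$, so (3) holds.

**Step ii)** Let
$$G(y)=\frac y2\exp\Bigl(\sum_k\ell_k\beta_k(\ln y)\Bigr),\qquad G(0)=0.$$
As in Step i), $G$ is smooth and increasing. It satisfies $g_1(x)\le G(x_1)$. Also, $G(y)\ge2y$ for $\ln y\ge p_1$, and $G(y)=2e^{2\theta_k}y$ for $\ln y\in[p_k,q_k]$.

Fix $\tau\ge0$, and write $\mu=\mu(\tau)$ and $\rho_\theta=\rho_\theta(\tau)$. Let $y$ solve
$$\dot y(t)=-y(t)+G(y(t-\tau)),\qquad y=e^{p_1}\text{ on }[-\tau,0].\tag{11}$$
The constant $e^{p_1}$ is a subsolution, so $y\ge e^{p_1}$. Comparison with its own time shifts then shows that $y$ is non-decreasing. For $u\ge p_1$, let $T(u)$ be the first time $t\ge0$ at which $\ln y(t)=u$.

Suppose that $T(p)<\infty$ and that $G(z)\ge2e^{2\theta}z$ on $[e^p,e^q]$. From time $T(p)+\tau$ until it reaches $e^q$, the function $y$ is a supersolution of (7). It therefore dominates $\exp(p+\rho_\theta(t-T(p)-\tau))$, which is at most $e^p$ on $[T(p),T(p)+\tau]$. Hence
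$$T(q)-T(p)\le\tau+(q-p)/\rho_\theta.$$
In particular, every $T(u)$ is finite. Applying the bound on $[p_k,q_k]$ and on $[q_k,p_{k+1}]$ gives
$$T(p_{k+1})-T(p_k)\le\frac{L_k}{\rho_{\theta_k}}+\frac{W_{k+1}}{\rho_0}+2\tau.\tag{12}$$

In the other direction, the function $\exp(p_k+\rho_{\theta_k}(t-T(p_k)+\tau))$ dominates $y$ on $[T(p_k)-\tau,T(p_k)]$. After that, it solves the differential equation in (11) for as long as it is at most $e^{q_k}$. Hence
$$T(q_k)-T(p_k)\ge\frac{L_k}{\rho_{\theta_k}}-\tau.\tag{13}$$

For $\tau>0$, the method of steps shows that $y$ exists for all time. For $\tau=0$ this follows from (13), since $\rho_{\theta_k}(0)=2e^{2\theta_k}-1<L_k$. In both cases $y(t)\to\infty$.

**Step iii)** Let $\tau\notin S$. For all large $k$, we have $k\ge\tau$ and $c_{\theta_k}(\tau)\le\kappa_k-\eta_k$. Using (12), $\mu\le1$, $\rho_0(\tau)\ge\rho_0(k)$ and (10), we find
$$\mu\,[T(p_{k+1})-T(p_k)]\le(\kappa_k-\eta_k)L_k+\frac{W_{k+1}}{\rho_0(k)}+2k\le s_k-s_{k-1}.$$
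Consequently, there is a constant $B$ with $\mu T(p_{k+1})\le s_k+B$ for all $k\ge1$.

Put $x(t)=(y(t),e^{B-\mu t})$ for $t\ge-\tau$. Whenever $\beta_k(\ln y(t))\ne0$, we have $t<T(p_{k+1})$, and so $-\ln x_2(t)\le s_k$. Thus the bracket in every contributing term of $H$ equals $1$, and $g_1(x(t))=G(y(t))$. It follows that $x$ is an unbounded solution of (4).

**Step iv)** Let $\tau\in S$, and let $x$ be any solution of (4). Choose $A,B\ge0$ such that
$$x_1(t)\le y(t+A),\qquad x_2(t)\le e^{B-\mu t}$$
on $[-\tau,0]$. By Proposition 1 and $g_1(x)\le G(x_1)$, these bounds persist, so $x$ exists for all time. By (13), Lemma 1 and (10), infinitely many $k\ge\tau$ satisfy
$$\mu T(q_k)\ge(\kappa_k+\eta_k)L_k-k\ge s_k+W_k+k.$$
Take such a $k$ with $k\ge A+B+\tau$. On the interval $[T(q_k)-A-\tau,\,T(q_k)-A]$, we then have
$$x(t)\le v:=\bigl(e^{q_k},\,e^{-s_k-W_k}\bigr).$$
Since $H(q_k,s_k+W_k)=0$, we get $F(v)=(-v_1/2,-v_2)<0$. Hence $x$ is bounded, and (4) is GAS by Proposition 2. ∎

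### D. Proof of Theorem 2

Only (b) ⇒ (a) needs proof. By (b), condition (3) holds. Suppose that (a) fails. By Proposition 2, for some admissible delays there is an unbounded solution $x$ on a maximal interval $[-h,\omega)$, where $\omega\le\infty$. Here $h>0$ bounds $b_1$, $b_2$ and all the delays. We identify the growing component, derive an inequality for its envelope, and then construct an unbounded subsolution of one of the systems in (b).

**Step i)** For $0\le t<\omega$, let $M(t)=\max_{r\in[t-h,t]}x(r)$, and put
$$U=\{w:\ w\ge M(t)\text{ for some }t\in[0,\omega)\}.$$
No $w\in U$ satisfies $F(w)\le0$, since $x$ would then be bounded. In particular $0\notin U$, so (3) also excludes $F(w)\ge0$. Thus $F_1F_2<0$ on $U$.

The set $U$ is a union of pairwise intersecting translated orthants, so it is connected. After interchanging the indices if necessary,
$$F_1>0>F_2\quad\text{on }U.\tag{14}$$

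It follows that
$$x_2(r)\le M_2(t)\qquad\text{for }0\le t\le r<\omega.\tag{15}$$
Otherwise $x_2$ would reach some level above $M_2(t)$ at a first time $r>t$. At that time $x_2(r)=M_2(r)$ and $0\le\dot x_2(r)\le F_2(M(r))$, contradicting (14). Hence $x_2$ is bounded and $x_1$ is unbounded.

**Step ii)** Define
$$X_1(t)=\max_{-h\le r\le t}x_1(r),\qquad X_2(t)=\sup_{t\le r<\omega}x_2(r),$$
with $X_2(t)=X_2(-h)$ for $t<-h$. The function $X_1$ is non-decreasing, unbounded, and locally Lipschitz on $[0,\omega)$. The function $X_2$ is non-increasing. Choose $t_0>0$ with $X_1(t_0)>X_1(0)$. We claim that, for almost every $t\in(t_0,\omega)$,
$$\dot X_1(t)\le f_1\bigl(X_1(t),X_2(t-2h)\bigr)+g_1\bigl(X_1(t-a_1),X_2(t-2h)\bigr).\tag{16}$$

Let $X_1$ be differentiable at $t$. Choose $r\in(0,t]$ with $x_1(r)=X_1(t)$, taking $r=t$ if possible. Then $\dot X_1(t)=\dot x_1(r)$. For $r=t$ this holds because $X_1-x_1$ has a minimum at $t$. For $r<t$, both derivatives vanish.

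If $r\ge t-h$, then all values of $x_2$ in the equation for $\dot x_1(r)$ are at most $X_2(t-2h)$. Also, $r-\tau^1_1(r)\le t-a_1$. This gives (16).

If $r<t-h$, then $\dot X_1(t)=0$ and $X_1(t-a_1)=X_1(t)$. The right side of (16) equals $F_1(w)$ for $w=(X_1(t),X_2(t-2h))\ge M(t)$, and this is positive by (14). The claim follows.

**Step iii)** Suppose first that $\omega=\infty$. By (15), $X_2(t)=\max_{r\in[t,t+h]}x_2(r)$, so $X_2$ is locally Lipschitz for $t\ge0$. At a point $t>0$ of differentiability, choose $r\in[t,t+h]$ with $x_2(r)=X_2(t)$, taking $r=t$ if possible. As before, $\dot X_2(t)=\dot x_2(r)$. Since $r\le t+h$ and $r-\tau^2_2(r)\ge t-b_2$,
$$\dot X_2(t)\le f_2\bigl(X_1(t+h),X_2(t)\bigr)+g_2\bigl(X_1(t+h),X_2(t-b_2)\bigr).\tag{17}$$
By (16), (17) and $X_1(t+h)\le X_1(t+2h)$, the function $(X_1(t+2h),X_2(t))$ is an unbounded subsolution on $[t_0,\infty)$ of the system in (b) with self-delays $(a_1,b_2)$.

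Suppose next that $\omega<\infty$. Put $K=X_2(-h)$ and $C=1+\max_{K\le z\le K+1}|f_2(0,z)|$. Choose $t_1\in(t_0,\omega)$ with $\omega-t_1\le1/C$, and let
$$y(t)=\bigl(X_1(t),\ K+1-C(t-t_1)^+\bigr).$$
Then $K\le y_2\le K+1$, so (16) gives the first subsolution inequality on $[t_1,\omega)$. The second follows from $-C\le f_2(0,y_2)\le f_2(y)$ and $g\ge0$. Thus $y$ is an unbounded subsolution of the same system.

In either case, Proposition 1 contradicts (b). ∎

### E. Proof of Theorem 3

We define $g$, prove (a) and (b) together, and then prove (c).

**Step i)** Let $N=10/\varepsilon$. Put $\chi(z)=\sigma(N^{-1}\ln z)$ for $z>0$ and $\chi(z)=0$ otherwise. Then $\chi=0$ for $z\le1$, $\chi=1$ for $z\ge e^N$, and $0\le z\chi'(z)\le2/N$. For $x_1,x_3>0$, define
$$Q(x_1,x_3)=\gamma(u)-\frac3u+\frac3s,\qquad u=\ln(e^N+x_1),\quad s=\ln(e^N+1/x_3).$$
By (8), $Q$ is non-decreasing in both variables, $|Q|\le5/N\le1/2$, and $x\cdot\nabla Q\le9/N^2$. For each fixed $C>0$, both $u$ and $s$ equal $t+O(1)$ at $(x_1,x_3)=(Ce^t,Ce^{-t})$. Hence
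$$Q(Ce^t,Ce^{-t})=\gamma(t)+O(t^{-2}).\tag{18}$$

Define
$$g_1(x)=\frac{x_1}2\,4^{\chi(x_1x_3)\chi(x_2)},\qquad g_2(x)=x_2\exp\Bigl(-1+\chi(x_1x_3)\bigl(1+Q(x_1,x_3)\bigr)\Bigr),\qquad g_3(x)=0,$$
where $g_2=x_2/e$ whenever $x_1x_3\le1$. This field is $C^\infty$ near $\mathbb R^3_+$. On $\mathbb R^3_+$ it is order-preserving and satisfies $0\le g(x)\le2x$. For $x>0$,
$$x\cdot\nabla\ln\frac{g_1}{x_1}\le\frac{6\ln4}N\le\varepsilon,\qquad x\cdot\nabla\ln\frac{g_2}{x_2}\le\frac6N+\frac9{N^2}\le\varepsilon.$$
Thus (1) holds with $\alpha=1+\varepsilon$.

If $w\ge0$ and $F(w)\ge0$, then $w_3=0$. This gives $g(w)=(w_1/2,w_2/e,0)$, and so $w=0$. Thus (3) holds. All solutions exist for all time because $g$ has linear growth.

**Step ii)** Let the delays satisfy the hypothesis of (a) or (b), and let $x$ be a solution. By Proposition 2, it suffices to show that $x$ is bounded.

We have $x_3(t)=x_3(0)e^{-t}$ for $t\ge0$. Choose $c>0$ so small that $c\tau_{\max}\le1/2$ and $2-cr\ge2e^{-r/2}$ for $0\le r\le\tau_{\max}$. Let
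$$Z(t)=\exp\Bigl(t-c\int_0^{t^+}\tau^1_1(r)\,dr\Bigr).$$
Since $\ln Z$ has slope at least $1/2$, for $t>0$ we have
$$\dot Z(t)+Z(t)=(2-c\tau^1_1(t))Z(t)\ge2e^{-\tau^1_1(t)/2}Z(t)\ge2Z(t-\tau^1_1(t)).$$
As $g_1(x)\le2x_1$, comparison gives $x_1=O(Z)$.

Suppose that $x_3(0)=0$ or $\int_0^\infty\tau^1_1=\infty$. Then the delayed products $x_1x_3$ in $g_1$ and $g_2$ are eventually at most $1$. From then on,
$$\dot x_1=-x_1+\tfrac12x_1(t-\tau^1_1(t)),\qquad\dot x_2=-x_2+e^{-1}x_2(t-\tau^2_2(t)).$$
Positive constants are supersolutions of these equations, so $x$ is bounded.

In the remaining case, $x_3(0)>0$ and $\tau^1_1$ is integrable. Then $\tau^2_2$ is periodic under (a) and integrable under (b). For some $C$, the delayed values of $x_1$ and $x_3$ entering $g_2$ at time $t$ are at most $Ce^t$ and $Ce^{-t}$, respectively. Since $g_2(x)\le x_2e^{Q}$ and $g_2$ is order-preserving, $x_2$ is a subsolution of (9) with $\tau=\tau^2_2$ and $\nu(t)=Q(Ce^t,Ce^{-t})$. By (18) and Lemma 2, $x_2\to0$. The factor $\chi(x_2)$ in $g_1$ therefore eventually vanishes, and $x_1$ is bounded as above. This proves (a) and (b).

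**Step iii)** Take the delays in (c), and let $C=e^N$. Let $z$ solve (9) with initial condition $1$, delay (5) and $\nu(t)=Q(Ce^t,Ce^{-t})$. This solution is positive, and it tends to infinity by (18) and Lemma 2. Hence there is $K>0$ with $Kz(t)\ge e^N$ for all $t$.

Along the function
$$x(t)=\bigl(Ce^t,\ Kz(t),\ Ce^{-t}\bigr),$$
both $\chi(x_1x_3)$ and $\chi(x_2)$ equal $1$. System (2) then reduces to $\dot x_1=x_1$, equation (9) for $x_2$, and $\dot x_3=-x_3$. Therefore $x$ is an unbounded solution. ∎
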